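\documentclass{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\haus}{\mathcal{H}}
\newcommand{\hs}{\mathcal{H}^1_\sigma}
\newcommand{\leb}{\mathcal{L}}
\newcommand{\MH}{\mathbb{M}_{H,\sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cur}[1]{\llbracket #1\rrbracket}
\newcommand{\res}{\mathbin{\llcorner}}

\title{The critical exponent for existence in anisotropic branched transport with concave cost}
\author{Claude}
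\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existence theorem of Bellettini and Marchese for anisotropic branched transport requires the cost $H$ of the multiplicity to have infinite slope at zero. We determine how far this assumption can be weakened for concave costs. For every norm on $\R^n$ we find an exponent $\kappa\in[\frac{n-1}{2},n-1]$, defined by the volumes of thin ellipsoids of the norm, with the following property. If $\theta-H(\theta)$ is comparable to $\theta^{1+\beta}$ near zero, then for $\beta<1/\kappa$ a rectifiable minimizer exists whenever the infimum is finite, while for $\beta>1/\kappa$ there are compactly supported data with no minimizer. In the plane we obtain a necessary and sufficient condition for every norm and every concave cost of finite positive slope. In dimension $n\ge4$ both behaviors occur at $\beta=1/\kappa$, depending on the norm.
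\end{abstract}

\section{Introduction}
This paper asks how strongly a cost must reward joint transportation in order for an anisotropic branched transport problem to be solvable. If there is no reward, the particles move along separate segments, and their flow need not be concentrated on a network. If the cost per unit mass blows up for small masses, only networks have finite cost. We study the intermediate regime, where diffuse flows have finite cost and can be ruled out only by optimality.

Branched transport goes back to Gilbert \cite{gil}, and its continuous versions to Xia \cite{xia} and to Maddalena, Solimini and Morel \cite{msm}; see also \cite{bcm}. Bellettini and Marchese \cite{bm} introduced the anisotropic model. They proved existence for non-decreasing branching functions $H$ with
\begin{equation}\label{eq:infinite}
\lim_{\theta\to0^+}H(\theta)/\theta=+\infty,
\end{equation}
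for all norms in the plane and for hypermetric norms in higher dimension. Condition \eqref{eq:infinite} is what makes every current of finite mass and finite relaxed energy rectifiable, see \cite{white} and \cite[Prop.~2.8]{cdms}. For isotropic costs of finite slope, Brancolini and Wirth \cite[Thm.~2.10, Prop.~2.32]{bw} obtained minimizers in a larger class of flows, which may have a diffuse part. The same class is used in \cite{lsw}. These results do not tell whether a minimizer actually has a diffuse part.

We now fix the setting. Let $n\ge2$ and let $\|\cdot\|$ be any norm on $\R^n$, that is, the norm of a convex anisotropy $\sigma$ in the terminology of \cite{bm}. We do not assume that it is hypermetric. Its closed unit ball is denoted by $B$. For a rectifiable $1$-current $R=\cur{S,\tau,\theta}$ with real multiplicity and finite mass, set
\[
\MH(R):=\int_S H(|\theta|)\,\|\tau\|\,d\haus^1 .
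\]
Given finite positive measures $\mu^-,\mu^+$ of equal mass, the problem is
\begin{equation}\label{abot}\tag{ABOT}
\inf\{\MH(R): R\text{ rectifiable},\ \partial R=\mu^+-\mu^-\}.
\end{equation}
We say that \eqref{abot} is \emph{always solvable} if the infimum is attained for all $\mu^\pm$ for which it is finite.

\begin{defin}
A \emph{concave cost of unit slope} is a concave function $H:[0,\infty)\to[0,\infty)$ with $H(0)=0$ and $H(\theta)/\theta\to1$ as $\theta\to0^+$. Its \emph{discount} is the continuous non-decreasing function
\[
g(\theta):=1-H(\theta)/\theta,\qquad g(0):=0.
\]
The mass needed for a discount $\eps>0$ is $m(\eps):=\inf\{\theta: g(\theta)\ge\eps\}\in(0,+\infty]$.
\end{defin}

Such an $H$ is non-decreasing and subadditive. Any finite positive slope can be reduced to $1$ by multiplying $H$ by a constant.

\begin{defin}
For $v\in\partial B$ and $\eps>0$, the \emph{ellipsoid} with foci $\pm v$ and its volume are
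\[
E_v(\eps):=\{z\in\R^n:\|v+z\|+\|v-z\|\le2+\eps\},\qquad V_v(\eps):=\leb^n(E_v(\eps)).
\]
The \emph{exponent of the norm} is
\[
\kappa:=\sup\{a\ge0:\text{there is $v\in\partial B$ with $V_v(\eps)=O(\eps^a)$ as $\eps\to0$}\}.
\]
\end{defin}

Our first result identifies the critical power for every norm.

\begin{theorem}\label{th:exponent}
Every norm on $\R^n$ has $\frac{n-1}{2}\le\kappa\le n-1$. Let $H$ be a concave cost of unit slope and let $\beta,c>0$.
\begin{enumerate}
\item If $\beta<1/\kappa$ and $g(\theta)\ge c\,\theta^\beta$ for small $\theta$, then \eqref{abot} is always solvable.
\item If $\beta>1/\kappa$ and $g(\theta)\le c\,\theta^\beta$ for small $\theta$, then \eqref{abot} is not always solvable.
\end{enumerate}
\end{theorem}

It follows from a finer statement, which assumes no power law.

\begin{theorem}\label{th:main}
Let $H$ be a concave cost of unit slope and set $q_v(\eps):=V_v(\eps)/m(\eps)$.
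\begin{enumerate}
\item If there is a summable sequence $\eta_k\ge0$ such that $\limsup_k\eta_k\,q_v(2^{-k})>0$ for every $v\in\partial B$, then \eqref{abot} is always solvable.
\item If $\sum_k q_v(2^{-k})^{1/(n-1)}<\infty$ for some $v\in\partial B$, then \eqref{abot} is not always solvable.
\item If $n=2$, then \eqref{abot} is always solvable if and only if $\limsup_{\eps\to0}q_v(\eps)=+\infty$ for every $v\in\partial B$.
\end{enumerate}
\end{theorem}

In all our counterexamples $\mu^-$ has compact support and bounded density in a hyperplane, and $\mu^+$ is a translate of $\mu^-$. Point 1 applies if $\limsup_{\eps\to0} q_v(\eps)|\log\eps|^{-2}>0$ for every $v$, and point 2 applies if $q_v(\eps)=O(|\log\eps|^{-n})$ for some $v$. Our last result closes this logarithmic window for the classical norms, and shows that point 3 is false for $n\ge4$.

\begin{theorem}\label{th:endpoint}
Let $H$ be a concave cost of unit slope.
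\begin{enumerate}
\item Let $r=1$ if $B$ is a polytope, $r=\min\{p,2\}$ if the norm is $\ell^p$ with $1\le p<\infty$, and $r=2$ if the norm is locally $C^{1,1}$ away from the origin. In these cases $\kappa=(n-1)/r$, and \eqref{abot} is always solvable if and only if
\[
\limsup_{\theta\to0^+}g(\theta)\,\theta^{-1/\kappa}=+\infty .
\]
\item Let $n\ge4$, $\frac{n-1}{n-2}<p<2$ and $B=\{z:\sum_j(|z_j|-1)_+^p\le1\}$. Then $\kappa=(n-1)/p$, as for $\ell^p$, and $V_v(\eps)=O(\eps^\kappa)$ for some $v$. Nevertheless, \eqref{abot} is always solvable as soon as $\liminf_{\theta\to0^+}g(\theta)\,\theta^{-1/\kappa}>0$.
\end{enumerate}
\end{theorem}

For instance, let $H(\theta)=\theta/(1+\sqrt\theta)^2$, so that $\beta=1/2$. The problem is always solvable for every norm in $\R^2$, and in $(\R^4,\ell^p)$ it is always solvable exactly when $3/2<p<\infty$.

Two questions remain open. We do not know whether the existence statements hold for the non-concave branching functions allowed in \cite{bm}. Also, for a general norm in dimension $n\ge3$ we have no criterion inside the logarithmic window.

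\subsection{Structure of the paper}
Section~\ref{sec:prelim} contains elementary facts on the sets $E_v(\eps)$ and on superpositions of curves. In Section~\ref{sec:relaxed} we minimize among normal currents, and show that a diffuse part produces a family of segments which no branching can improve. Section~\ref{sec:existence} excludes such families. The argument uses no regularity of the transport rays, which is a delicate matter for general norms \cite{bd}. In Section~\ref{sec:non} we construct the counterexamples, using Cantor sets adapted to the norm, and we deduce Theorem~\ref{th:exponent}. Section~\ref{sec:endpoint} contains the proof of Theorem~\ref{th:endpoint}.

\section{Notation and preliminaries}\label{sec:prelim}
Throughout, $d:=n-1$ and $H$ is a concave cost of unit slope. The function $h:=1-g$ is continuous, positive and non-increasing. The letters $c,C$ denote positive constants which may change from line to line. Lengths are measured with $\|\cdot\|$, and $\hs$ is the corresponding Hausdorff measure. On a rectifiable set with Euclidean unit tangent $\tau$ we have $d\hs=\|\tau\|\,d\haus^1$.

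\subsection{Ellipsoids and sections}
Given $v\in\partial B$, fix a linear functional $\xi$ with $\xi(v)=1$ and $\xi\le\|\cdot\|$. Set $W:=\ker\xi$ and $\psi:=\|\cdot\|-\xi$. The function $\psi$ is non-negative and sublinear, and $\psi(v)=0$. Hence
\begin{equation}\label{eq:mono}
t\mapsto\psi(z+tv)\quad\text{is non-increasing for every }z\in\R^n.
\end{equation}
For $s\in W$ let $\varphi(s):=\psi(v+s)=\|v+s\|-1$, and put
\[
K(\eps):=\{s\in W:\varphi(s)\le\eps\},\qquad U(\eps):=K(\eps)\cap(-K(\eps)).
\]
Thus $U(\eps)$ is the Macbeath region \cite{mac} of $K(\eps)$ at the origin.

\begin{lemma}\label{lem:geom}
Let $0<\eps\le1$.
\begin{enumerate}
\item For $t\ge1$ we have $V_v(t\eps)\le t^nV_v(\eps)$ and $K(t\eps)\subset tK(\eps)$.
\item We have $\frac12([-v,v]+U(\eps))\subset E_v(\eps)\subset3([-v,v]+U(\eps))$. In particular, $V_v(\eps)$ is comparable to $\haus^d(U(\eps))$.
\item Let $x,y,s\in W$. If a curve from $x$ to $y+v$ of length at most $1+\eps$ contains a point $z=s+tv$, then $s-x$ and $y-s$ belong to $2K(\eps)$.
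\item There are linear functionals $\zeta_1,\dots,\zeta_d$ on $W$ such that $\zeta_j\le1$ on $K(\eps)$ and
\[
\{s\in W:|\zeta_j(s)|\le1\text{ for all }j\}\subset d\,U(\eps).
\]
Moreover, $\zeta_j(s)>1$ implies $\varphi(s)\ge\eps\,\zeta_j(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Both $E_v(\eps)$ and $K(\eps)$ are sublevel sets of convex functions vanishing at $0$.

2. If $s\in U(\eps)$ and $|t|\le\frac12$, then $\|v\pm(tv+\frac s2)\|\le\frac12(1+\eps)+\frac12\pm t$. This gives the first inclusion. If $z=s+tv\in E_v(\eps)$ with $s\in W$, then $|t|\le2$ and $\psi(v+z)+\psi(v-z)\le\eps$. By \eqref{eq:mono}, $3\varphi(\pm s/3)=\psi(3v\pm s)\le\eps$.

3. We have $\psi(z-x)+\psi(y+v-z)\le\eps$, and both $t$ and $1-t$ are at most $2$. By \eqref{eq:mono}, $\psi(2v+s-x)\le\eps$ and $\psi(2v+y-s)\le\eps$.

4. As in Auerbach's lemma, choose $\zeta_1,\dots,\zeta_d$ in the polar body $K(\eps)^\circ$ so as to maximize $|\det(\zeta_1,\dots,\zeta_d)|$. By Cramer's rule, each $\zeta\in K(\eps)^\circ$ is a combination of them with coefficients in $[-1,1]$. If $|\zeta_j(s)|\le1$ for all $j$, then $|\zeta(s)|\le d$ for all such $\zeta$, and so $\pm s/d\in K(\eps)$. Finally, if $1\le t<\zeta_j(s)$, then $s/t\notin K(\eps)$, whence $\varphi(s)\ge t\varphi(s/t)>t\eps$.
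\end{proof}

\begin{lemma}\label{lem:examples}
Consider the following two properties, for small $\eps$:
\begin{align}
&\inf_{v\in\partial B}V_v(\eps)\ge c\,\eps^{d/r},\label{eq:lower}\\
&\haus^d(K(\eps))\le C\eps^{d/r}\quad\text{for some choice of }(v,\xi).\label{eq:upper}
\end{align}
Every norm satisfies \eqref{eq:lower} with $r=1$ and \eqref{eq:upper} with $r=2$, so that $d/2\le\kappa\le d$. The norms in point 1 of Theorem~\ref{th:endpoint} satisfy both with the value of $r$ given there, so that $\kappa=d/r$.
\end{lemma}

\begin{proof}
Suppose that $\|v+z\|+\|v-z\|\le2+C\|z\|^r$ for all $v\in\partial B$ and $\|z\|\le\frac12$. Then $E_v(\eps)$ contains the convex hull of $\pm v$ and $c\,\eps^{1/r}B$, and \eqref{eq:lower} follows. The assumption holds with $r=1$ by the triangle inequality, with $r=2$ for $C^{1,1}$ norms by Taylor's formula, and with $r=\min\{p,2\}$ in $\ell^p$ by \cite[Sect.~1.e]{lt}.

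Property \eqref{eq:upper} holds if $\varphi(s)\ge c\|s\|^r$ near $0$. For $r=2$ and any norm, let $v\in\partial B$ have maximal Euclidean length and let $\xi=\langle v,\cdot\rangle/|v|^2$. Then $\|v+s\|\ge(1+|s|^2/|v|^2)^{1/2}$ for $s\in W$. For $\ell^p$ with $p\le2$, take $v=e_n$ and $\xi(z)=z_n$. For a polytope, take a vertex and a functional exposing it. The conclusions on $\kappa$ follow from Lemma~\ref{lem:geom}(2).
\end{proof}

\subsection{Normal currents and plans}
Let $\lambda$ be a finite measure on $\R^n$ which vanishes on $\haus^1$-null sets. Choosing a countably $1$-rectifiable Borel set $S$ of maximal measure, we write
\begin{equation}\label{eq:dec}
\lambda=\Theta\,\hs\res S+\lambda^{\rm diff},
\end{equation}
where the \emph{diffuse part} $\lambda^{\rm diff}=\lambda\res S^c$ vanishes on every rectifiable set. Define
\[
\F(\lambda):=\int_SH(\Theta)\,d\hs+\lambda^{\rm diff}(\R^n)=\lambda(\R^n)-\int_S\Theta\,g(\Theta)\,d\hs .
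\]
This value does not change if $S$ is enlarged. Using a common $S$, one sees that $\F$ is monotone and subadditive.

A normal $1$-current $T$, not necessarily compactly supported, is a finite vector measure. Its variation $\lambda_T$ with respect to $\|\cdot\|$ vanishes on $\haus^1$-null sets, and $T$ is rectifiable if and only if $\lambda_T^{\rm diff}=0$ (see \cite[Ch.~4]{federer}). We set
\[
\E(T):=\F(\lambda_T).
\]
This is the anisotropic version of the energy in \cite{bw}. It is subadditive, it is at most $\lambda_T(\R^n)$, and it equals $\MH$ on rectifiable currents. In particular, to bound the energy of a superposition of polygonal paths, we may take its total length and subtract $l\,w\,g(w)$ for each segment of length $l$ shared by a mass $w$.

Let $\Gamma$ be the space of Lipschitz curves $\gamma:[0,1]\to\R^n$ with the uniform distance. We write $z\in\gamma$ if $z$ is in the image of $\gamma$. We denote the length by $\ell(\gamma)$ and set $\lambda_\gamma:=\gamma_\#(\|\dot\gamma\|\,dt)$. A \emph{plan} is a finite measure $P$ on $\Gamma$ with $\int\ell\,dP<\infty$. It is \emph{simple} if almost every curve is injective. Its \emph{marginals} are the distributions of $\gamma(0)$ and $\gamma(1)$. We put
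\[
T_P:=\int\cur\gamma\,dP,\qquad\lambda_P:=\int\lambda_\gamma\,dP,\qquad\theta_P(z):=P\{\gamma:z\in\gamma\}.
\]
The current $T_P$ is normal and $\lambda_{T_P}\le\lambda_P$.

\begin{theorem}[Smirnov]\label{th:smirnov}
For every normal $1$-current $T$ there is a simple plan $P$ with marginals $(\partial T)^-$ and $(\partial T)^+$ such that $\lambda_P=\lambda_{T_P}\le\lambda_T$.
\end{theorem}

\begin{proof}
By \cite[Thm.~C]{smirnov}, or \cite[Prop.~3.8, Thm.~5.1]{ps}, there is a simple plan with these marginals such that $T_P$ is a subcurrent of $T$ and its mass is the integral of the Euclidean lengths of the curves. These equalities of masses force almost every curve to follow the orientation of $T$. The assertion therefore holds for any norm.
\end{proof}

\begin{lemma}\label{lem:plan}
For every plan, $\F(\lambda_P)\le\int h(\theta_P)\,d\lambda_P$. If $P$ is simple, then equality holds and the density of $\lambda_P$ in \eqref{eq:dec} is $\Theta=\theta_P$.
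\end{lemma}

\begin{proof}
By the area formula and Fubini's theorem, $\Theta(z)=\int\#\gamma^{-1}(z)\,dP\ge\theta_P(z)$ for $\haus^1$-a.e. $z\in S$, with equality for simple plans. Moreover,
$\int\theta_P\,d\lambda_P^{\rm diff}=\int\lambda_P^{\rm diff}(\gamma([0,1]))\,dP=0$.
It remains to use that $H(\Theta)=\Theta h(\Theta)$, that $h$ is non-increasing and that $h(0)=1$.
\end{proof}

\section{The relaxed problem}\label{sec:relaxed}
\subsection{Minimizers among normal currents}
The next proof is the usual Lagrangian argument of \cite{msm,bcm}, which works for every norm.

\begin{proposition}\label{prop:relaxed}
If some normal current has boundary $\mu^+-\mu^-$, then $\E$ has a minimizer among such currents. It can be taken of the form $T_P$, with $P$ simple and $\lambda_P=\lambda_{T_P}$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{th:smirnov} to a minimizing sequence. We obtain simple plans $P_j$ with fixed marginals, of mass $M$ say, such that $\F(\lambda_{P_j})$ tends to the infimum. Parametrize the curves with constant speed. Since $\theta_{P_j}\le M$, Lemma~\ref{lem:plan} gives $h(M)\int{\rm Lip}(\gamma)\,dP_j\le C$. By the Arzel\`a--Ascoli theorem the sequence is tight, so we may assume that it converges narrowly to a plan $P$ with the same marginals.

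For $a>0$, the curves meeting $z+aB$ form a closed set. Letting $a\to0$, we deduce that $\limsup_k\theta_{P_{j_k}}(z_k)\le\theta_P(z)$ whenever $j_k\to\infty$ and $z_k\to z$. Hence the Lipschitz functions
\[
f_k(z):=\inf\{h(\theta_{P_j}(z'))+k\|z-z'\|:j\ge k,\ z'\in\R^n\}
\]
increase to a limit which is at least $h(\theta_P)$. The weighted length $\gamma\mapsto\int f_k\,d\lambda_\gamma$ is lower semicontinuous on $\Gamma$, and $f_k\le h(\theta_{P_j})$ for $j\ge k$. Thus
\[
\E(T_P)\le\int h(\theta_P)\,d\lambda_P\le\sup_k\int f_k\,d\lambda_P\le\liminf_j\int h(\theta_{P_j})\,d\lambda_{P_j}=\lim_j\F(\lambda_{P_j}).
\]
So $T_P$ is a minimizer. Applying Theorem~\ref{th:smirnov} to it gives one of the required form.
\end{proof}

\subsection{The diffuse part of a minimizer}
\begin{defin}
A nonzero finite measure $\pi$ on $\{(x,y)\in\R^n\times\R^n:x\ne y\}$ with $\int\|y-x\|\,d\pi<\infty$ is \emph{rigid} if
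\[
\E(T)\ge\int\|y-x\|\,d\pi\qquad\text{for every normal $T$ with }\partial T=\int(\delta_y-\delta_x)\,d\pi .
\]
\end{defin}

\begin{rem}\label{rem:rigid}
Rigidity is preserved by translations and dilations of $\R^n$. It also passes to any nonzero $\pi'\le\pi$, and to the measure obtained by replacing each segment $[x,y]$ with a nontrivial subsegment. Indeed, a competitor for the new measure can be completed with the omitted segments, which cost at most their length. Hence, if a rigid measure exists, then there is a \emph{normalized} one, by which we mean one concentrated on
\[
(x_0+B)\times(y_0+B),\qquad\text{where }\|y_0-x_0\|=9 .
\]
\end{rem}

A curve of a minimizing plan might a priori enter and leave the network infinitely often. We exclude this with a variant of the single path property of \cite{bcm}.

\begin{proposition}\label{prop:rigid}
Assume that $g>0$ on $(0,\infty)$. If there is no rigid measure, then \eqref{abot} is always solvable.
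\end{proposition}

\begin{proof}
Let $T_P$ be given by Proposition~\ref{prop:relaxed} and decompose $\lambda_P$ as in \eqref{eq:dec}. If $\lambda_P(S^c)=0$, then $T_P$ is rectifiable and solves \eqref{abot}. We assume that $\lambda_P(S^c)>0$ and construct a rigid measure.

\emph{Step 1.} There is a countable set $Z\subset S$ such that, for $P$-a.e. $\gamma$ and every closed interval $I\subset[0,1]$ with rational endpoints,
\begin{equation}\label{eq:Z}
\haus^1(\gamma(I)\cap S)>0\quad\Longrightarrow\quad\gamma(I)\cap Z\ne\emptyset .
\end{equation}
If $\haus^1(S)=0$, take $Z=\emptyset$. Otherwise, sample a sequence of independent points from a probability measure equivalent to $\haus^1\res S$. For fixed $\gamma$ and $I$, property \eqref{eq:Z} holds almost surely, and Fubini's theorem gives the claim.

\emph{Step 2.} Fix distinct $x,y\in Z$. Let $A$ be the set of curves which visit $x$ and later $y$, and suppose that $w:=P(A)>0$. For $\gamma\in A$, let $\hat\gamma$ be the subarc from $x$ to $y$. Let $\Theta_A$ be the density on $S$ of $\lambda_A:=\int_A\lambda_{\hat\gamma}\,dP$.

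Replacing all these subarcs by a single one, $\hat\gamma$, gives a current with the same boundary as $T_P$ and with variation at most $\lambda_P-\lambda_A+w\lambda_{\hat\gamma}$. The measure $\lambda_P$ vanishes on $\hat\gamma\setminus S$, so minimality gives
\[
\E(T_P)\le\int_SH(\Theta-\Theta_A+w\mathbf 1_{\hat\gamma})\,d\hs+(\lambda_P-\lambda_A)(S^c)+H(w)\lambda_{\hat\gamma}(S^c).
\]
Average with respect to $w^{-1}P\res A$. The average of $w\mathbf 1_{\hat\gamma}$ is $\Theta_A$, so Jensen's inequality yields
\[
\E(T_P)\le\E(T_P)-g(w)\lambda_A(S^c).
\]
Hence $\lambda_A(S^c)=0$. Since $Z$ is countable, almost every curve lies in $S$, up to a null set, between any two of its visits to $Z$.

\emph{Step 3.} Let $t_0(\gamma)$ and $t_1(\gamma)$ be the infimum and the supremum of $\gamma^{-1}(Z)$, with $t_0=t_1=0$ if this set is empty. By Steps 1 and 2, up to null sets, the arc $\gamma|_{[t_0,t_1]}$ lies in $S$ and the two outer arcs lie in $S^c$.

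Let $\pi$ be the sum of the distributions of $(\gamma(0),\gamma(t_0))$ and $(\gamma(t_1),\gamma(1))$, restricted to $\{x\ne y\}$. Then $\int\|y-x\|\,d\pi\le\lambda_P(S^c)$. Also $\pi\ne0$, because the curves are injective and $\lambda_P(S^c)>0$.

Let $T_0:=\int\cur{\gamma|_{[t_0,t_1]}}\,dP$. This is a normal current with $\lambda_{T_0}\le\lambda_P\res S$. If $\partial T=\int(\delta_y-\delta_x)\,d\pi$, then $T_0+T$ has the same boundary as $T_P$, and therefore
\[
\F(\lambda_P\res S)+\lambda_P(S^c)=\E(T_P)\le\E(T_0+T)\le\F(\lambda_P\res S)+\E(T).
\]
Thus $\pi$ is rigid.
\end{proof}

\section{Existence of minimizers}\label{sec:existence}
\subsection{A weak type estimate}
To improve a family of segments, we divert each of them through two points taken from two random sets. Random hitting sets are a familiar tool in shortest path algorithms, see \cite{uy}. We then rearrange the traffic between the two sets so that it uses few segments.

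\begin{proposition}\label{prop:weak}
Let $\pi$ be a normalized rigid measure and write $v=(y-x)/\|y-x\|$. Then, for all $0<\eps\le1$ and $t>0$,
\[
\pi\{(x,y):q_v(\eps)\ge t\}\le\frac{12\cdot16^n\leb^n(B)}{t}.
\]
\end{proposition}

\begin{proof}
Let $A$ be the set on the left. We may assume that $\pi(A)>0$, so that $m(\eps)<\infty$. For $(x,y)\in A$ consider
\[
E^-:=x+v+E_v(\eps/4)\subset x_0+4B,\qquad E^+:=y-v+E_v(\eps/4)\subset y_0+4B .
\]
For $a\in E^-$ and $b\in E^+$, the triangle inequality through $x+2v$ and $y-2v$ gives
\begin{equation}\label{eq:detour}
\|a-x\|+\|b-a\|+\|y-b\|\le\|y-x\|+\eps/2 .
\end{equation}
By Lemma~\ref{lem:geom}(1), each of $E^\pm$ fills at least the fraction
\[
\alpha:=\frac{t\,m(\eps)}{16^n\leb^n(B)}
\]
of the ball containing it. In particular $\alpha\le1$. Let $N:=\lceil2/\alpha\rceil\le3/\alpha$.

Choose $a_1,\dots,a_N\in x_0+4B$ and $b_1,\dots,b_N\in y_0+4B$ uniformly and independently. The probability that $E^-$ contains no $a_i$ is at most $(1-\alpha)^N<1/4$, and likewise for $E^+$ and the $b_j$. We can therefore fix the points so that both ellipsoids are hit for all pairs in a set $A'\subset A$ of mass $M\ge\pi(A)/2$. For $(x,y)\in A'$, let $a$ and $b$ be the first such points. Let $w_{ij}$ be the mass of the pairs with $(a,b)=(a_i,b_j)$.

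Consider the polytope of non-negative matrices with the same row and column sums as $(w_{ij})$. Choose a vertex $(w'_{ij})$ which minimizes $\sum w'_{ij}\|b_j-a_i\|$. As there are $2N$ equality constraints, it has at most $2N$ nonzero entries. The current
\[
T:=\int_{A'}\big(\cur{x,a}+\cur{b,y}\big)\,d\pi+\sum_{i,j}w'_{ij}\cur{a_i,b_j}
\]
is a competitor for $\pi\res A'$. We use \eqref{eq:detour}, the bound $\|b_j-a_i\|\ge1$, and the convexity of $\theta g(\theta)=\theta-H(\theta)$ to get
\[
\E(T)-\int_{A'}\|y-x\|\,d\pi\le\frac{M\eps}2-\sum_{i,j}w'_{ij}\,g(w'_{ij})\le M\Big(\frac\eps2-g\Big(\frac M{2N}\Big)\Big).
\]
By rigidity $g(M/2N)<\eps$, and hence $M/2N\le m(\eps)$. We conclude that $\pi(A)\le4Nm(\eps)\le12\,m(\eps)/\alpha$.
\end{proof}

\subsection{Proof of the existence statements in Theorem~\ref{th:main}}
If $g(\theta_0)=0$ for some $\theta_0>0$, then $m\ge\theta_0$ and $q_v$ is bounded on $(0,1]$. So in both statements $g>0$ on $(0,\infty)$. By Proposition~\ref{prop:rigid}, it suffices to derive a contradiction from the existence of a normalized rigid measure $\pi$.

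\begin{proof}[Proof of point 1]
For every $\delta>0$, Proposition~\ref{prop:weak} gives
\[
\sum_k\pi\{\eta_k\,q_v(2^{-k})\ge\delta\}\le\frac C\delta\sum_k\eta_k<\infty .
\]
By the Borel--Cantelli lemma, $\eta_k\,q_v(2^{-k})\to0$ for $\pi$-a.e. pair, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of point 3, sufficiency]
The balls $x_0+B$ and $y_0+B$ are separated by two parallel lines at distance $7$. Passing to subsegments, we may assume that the marginals of $\pi$ lie on these lines. There the cost $\|y-x\|$ is a convex function of the difference of the coordinates, so the monotone coupling minimizes it \cite[Thm.~2.9]{san}. That coupling is therefore rigid too. Write it as the image of the Lebesgue measure on an interval under a pair of monotone maps $u\mapsto(x(u),y(u))$.

Let $(\bar x,\bar y)$ be their value at an interior point where both are differentiable, and let $v$ be the direction of $\bar y-\bar x$. For all small $\theta$ there is a set of pairs of mass $\theta$ within distance $C\theta$ of $(\bar x,\bar y)$. Since $n=2$, Lemma~\ref{lem:geom}(2) shows that $[-v,v]+U(\eps)$ contains $cV_v(\eps)B$ for $0<\eps\le1$. Thus, for a small $c'>0$ independent of $\eps$, a set of pairs of mass $\theta=c'V_v(\eps)$ satisfies
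\[
\bar x-x,\ y-\bar y\in[-v,v]+U(\eps).
\]
Send these pairs through the segment $[\bar x+2v,\bar y-2v]$, whose length is at least $3$. By \eqref{eq:mono}, each new path has length
\[
\xi(y-x)+\psi(2v+\bar x-x)+\psi(2v+y-\bar y)\le\|y-x\|+2\eps .
\]
Rigidity gives $3g(\theta)\le2\eps$, so $\theta\le m(\eps)$. Hence $q_v\le1/c'$ on $(0,1]$, a contradiction.
\end{proof}

\section{Non-existence of minimizers}\label{sec:non}
\subsection{A lower bound for translations}
Fix $v,\xi,W$ as in Section~\ref{sec:prelim} and a compactly supported probability measure $\mu$ on $W$. Let $\mu^v$ be its translate by $v$. Given a plan with marginals $\mu$ and $\mu^v$, we write $\gamma(0)=x$ and $\gamma(1)=y+v$. Both $x$ and $y$ have distribution $\mu$, and
\begin{equation}\label{eq:excess}
0\le\varphi(y-x)\le\ell(\gamma)-1 .
\end{equation}

\begin{lemma}\label{lem:non}
Let $C_0\ge1$, and let $\omega$ satisfy $\omega(\eps)\to0$ and $\omega(8C_0\eps)=O(m(\eps))$ as $\eps\to0$. Assume that there is $\eps_0>0$ with the following property. Every simple plan $P$ with marginals $\mu,\mu^v$ admits a Borel function $\chi\ge\ell-1$ such that
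\[
\int\chi\,dP\le C_0\int(\ell-1)\,dP,\qquad P\{\gamma:z\in\gamma,\ \chi(\gamma)\le\eps\}\le\omega(\eps)
\]
for all $z\in\R^n$ and $0<\eps<\eps_0$. Then, for small $\rho>0$, the infimum in \eqref{abot} with data $\rho\mu,\rho\mu^v$ equals $\rho$ and is not attained.
\end{lemma}

\begin{proof}
Let $\mu_j$ be the atomic approximation of $\rho\mu$ on the dyadic grid of size $2^{-j}$ in $W$. Joining consecutive approximations by segments, as in \cite{xia}, we connect $\rho\mu$ to $\mu_j$ with a rectifiable current of mass at most $C2^{-j}$. We then move the atoms by $v$, and reverse the first step. Since $H(\theta)\le\theta$, the cost is at most $\rho+C2^{-j}$. So the infimum is at most $\rho$.

Now let $R$ be any competitor and let $P$ be given by Theorem~\ref{th:smirnov}. Take the function $\chi$ associated with $P/\rho$. As $R$ is rectifiable, $\lambda_P=\theta_P\hs\res S$ for a rectifiable set $S$, and
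\[
\MH(R)\ge\F(\lambda_P)=\rho+X-D,\qquad X:=\int(\ell-1)\,dP,\quad D:=\int_S\theta_P\,g(\theta_P)\,d\hs .
\]
Choose $\rho$, independently of $R$, so small that $8C_0g(\rho)<\min\{1,\eps_0\}$ and
\[
\rho\,\omega(8C_0\delta)\le m(\delta)/2\qquad\text{for }0<\delta\le g(\rho).
\]

Fix $z$ with $\delta:=g(\theta_P(z))>0$, and note that $\delta\le g(\rho)$. If a curve satisfies $\chi\le4C_0\delta\ell$, then $\ell-1\le\ell/2$, so $\ell\le2$ and $\chi\le8C_0\delta$. The curves of this kind through $z$ thus have mass at most $m(\delta)/2\le\theta_P(z)/2$. The remaining ones give
\[
\int_{\{\gamma:z\in\gamma\}}\frac\chi\ell\,dP\ge2C_0\,\theta_P(z)\,g(\theta_P(z)).
\]
This also holds when $\delta=0$. Integrating over $S$ with respect to $\hs$, we obtain $2C_0D\le\int\chi\,dP\le C_0X$. Hence $\MH(R)\ge\rho+X/2$.

Finally, $X>0$. Otherwise $\chi=0$ almost everywhere, and $\omega(\eps)\to0$ would give $\theta_P\equiv0$, that is, $\lambda_P=0$.
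\end{proof}

\begin{proposition}\label{prop:cap}
If, for some $(v,\xi)$, the quantity $\haus^d(K(\eps))$ tends to $0$ and is $O(m(\eps))$ as $\eps\to0$, then \eqref{abot} is not always solvable. For every norm, this is the case if $g(\theta)=O(\theta^{2/d})$.
\end{proposition}

\begin{proof}
Let $\mu$ be uniform on $W\cap B$, and take $\chi=\ell-1$ and $C_0=1$. By Lemma~\ref{lem:geom}(3), a curve through $s+tv$ with $\chi\le\eps\le1$ starts in $s-2K(\eps)$. In view of Lemma~\ref{lem:geom}(1), we can apply Lemma~\ref{lem:non} with $\omega(\eps)=C\haus^d(K(\eps))$. The last assertion follows from Lemma~\ref{lem:examples}.
\end{proof}

\subsection{Proof of the non-existence statements in Theorem~\ref{th:main}}
By Proposition~\ref{prop:cap} we may assume that $g>0$ on $(0,\infty)$. Then $m(\eps)\to0$ as $\eps\to0$.

The set $K(\eps)$ may be much larger than $U(\eps)$, because a displacement can be cheap while the opposite one is expensive. We make cheap displacements pay for their return by cutting gaps in the source. Any mass that crosses a gap must be balanced by mass crossing it in the other direction.

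\begin{proof}[Proof of point 2]
Put $C_0:=6d+1$ and fix an integer $k_1$ with $2^{k_1}\ge16C_0$. Set
\[
\eps_k:=2^{-k},\qquad L_k:=q_v(\eps_{k+k_1})^{-1/d}.
\]
By hypothesis, we can choose $k_0\ge1$ so that $L_k$ is finite for $k\ge k_0$ and $d\sum_{k\ge k_0}L_k^{-1}\le\frac12$. In particular $L_k\ge2$. From now on, $k\ge k_0$ and $1\le j\le d$.

Let $\zeta_{k,j}$ be the functionals of Lemma~\ref{lem:geom}(4) for $\eps_k$. Averaging over $\tau_{k,j}\in[0,L_k]$, we can choose this number so that the set
\[
\{x\in W:\zeta_{k,j}(x)+\tau_{k,j}\in[0,1]+L_k\mathbb Z\}
\]
covers at most the fraction $1/L_k$ of $W\cap B$. Removing all these sets from $W\cap B$ leaves a set $Y$ of positive $\haus^d$ measure. Let $\mu$ be the uniform probability measure on $Y$, and put
\[
N_{k,j}(x):=\Big\lfloor\frac{\zeta_{k,j}(x)+\tau_{k,j}}{L_k}\Big\rfloor,\qquad\Delta_{k,j}:=N_{k,j}(y)-N_{k,j}(x).
\]

Suppose that $x,y\in Y$ and $\Delta_{k,j}\ge1$. Because of the gaps, $\zeta_{k,j}(y-x)>1+(\Delta_{k,j}-1)L_k$. Lemma~\ref{lem:geom}(4) then gives
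\[
\eps_k\le\varphi(y-x)\qquad\text{and}\qquad\eps_k\Delta_{k,j}\le\eps_k+\varphi(y-x)/L_k .
\]
The numbers $\eps_k$ not exceeding $\varphi(y-x)$ have sum at most $2\varphi(y-x)$. Therefore
\begin{equation}\label{eq:gaps}
\sum_{k,j}\eps_k(\Delta_{k,j})_+\le3d\,\varphi(y-x)\qquad\text{for all }x,y\in Y.
\end{equation}

Let $P$ have marginals $\mu,\mu^v$. Each $N_{k,j}$ is bounded on $Y$, so $\int\Delta_{k,j}\,dP=0$. It follows that $\int|\Delta_{k,j}|\,dP=2\int(\Delta_{k,j})_+\,dP$. By \eqref{eq:excess} and \eqref{eq:gaps}, the function
\[
\chi:=\ell-1+\sum_{k,j}\eps_k|\Delta_{k,j}|
\]
satisfies $\int\chi\,dP\le C_0\int(\ell-1)\,dP$.

Let $\eps_{k+1}\le\eps<\eps_k$, and consider a curve through $z=s+tv$ with $\chi\le\eps$. For every $j$ the integer $\Delta_{k,j}$ vanishes, and so $|\zeta_{k,j}(y-x)|\le L_k$. By Lemma~\ref{lem:geom}(3),
\[
2\ge\zeta_{k,j}(s-x)=\zeta_{k,j}(y-x)-\zeta_{k,j}(y-s)\ge-L_k-2\ge-2L_k .
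\]
Hence $x\in s+2dL_kU(\eps_k)$. By points 1 and 2 of Lemma~\ref{lem:geom}, these curves have mass at most
\[
CL_k^dV_v(\eps_k)\le C'L_k^dV_v(\eps_{k+k_1})=C'm(\eps_{k+k_1})\le C'm\big(\eps/(8C_0)\big).
\]
Lemma~\ref{lem:non} applies with $\omega(\eps)=C'm(\eps/(8C_0))$.
\end{proof}

In the plane no gaps are needed, since the returning mass cannot go around a point of $W$.

\begin{proof}[Proof of point 3, necessity]
Assume that $V_v(\eps)=O(m(\eps))$ for some $v$. Identify $W$ with $\R$ and let $\mu=\leb^1\res[0,1]$. For a plan $P$ with marginals $\mu,\mu^v$, define
\[
J(a):=P\{x\le a<y\}=P\{y\le a<x\}.
\]
For $t\ge0$ we have $J(a)\le t+P\{x+t\le a<y\}$. Integrating in $a$ gives
\[
\int(J(a)-t)_+\,da\le\int(y-x-t)_+\,dP,
\]
and the same holds with $x$ and $y$ exchanged. On $[0,\infty)$, the convex functions $u\mapsto\varphi(\pm u)$ are positive superpositions of the functions $(u-t)_+$ with $t\ge0$. Consequently
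\[
\int\big(\varphi(J(a))+\varphi(-J(a))\big)\,da\le\int\varphi(y-x)\,dP .
\]
By \eqref{eq:excess}, the function $\chi:=\ell-1+\varphi(J(x))+\varphi(-J(x))$ satisfies the first condition of Lemma~\ref{lem:non} with $C_0=2$.

Let $0<\eps<1$ and write $U(\eps)=[-b,b]$. One of $\pm b$ is an endpoint of $K(\eps)$. We assume it is $b$, the other case being symmetric. By Lemma~\ref{lem:geom}(3), a curve through $z=s+tv$ with $\chi\le\eps$ satisfies
\[
x\ge s-2b,\qquad y\le s+2b,\qquad J(x)\le b .
\]
Among these curves, those with $x\le s+2b$ have mass at most $4b$. Let $A$ be the set of the others. If $x$ is the starting point of a curve in $A$, then the curves in $A$ starting to the right of $x$ have mass at most $J(x)\le b$. Since $\mu$ has no atoms, $P(A)\le b$. So Lemma~\ref{lem:non} applies with $\omega(\eps)=5b\le CV_v(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exponent}}
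The bounds on $\kappa$ are in Lemma~\ref{lem:examples}.

In point 1 we have $m(\eps)\le C\eps^{1/\beta}$ for small $\eps$. Fix $\kappa<a<1/\beta$. For each $v$, the definition of $\kappa$ and the monotonicity of $V_v$ give $V_v(2^{-k})\ge2^{-ka}$ for infinitely many $k$. Theorem~\ref{th:main}(1) applies with $\eta_k=2^{-k(1/\beta-a)}$.

In point 2 we have $m(\eps)\ge c\,\eps^{1/\beta}$ for small $\eps$, while $V_v(\eps)=O(\eps^a)$ for some $v$ and some $a>1/\beta$. Thus $q_v(2^{-k})$ decays geometrically, and Theorem~\ref{th:main}(2) applies. \qed

\section{Further results at the critical exponent}\label{sec:endpoint}

\begin{proof}[Proof of Theorem~\ref{th:endpoint}, point 1]
By Lemma~\ref{lem:examples}, $\kappa=d/r$. If the upper limit is finite, then $m(\eps)\ge c\,\eps^{d/r}$ for small $\eps$, and Proposition~\ref{prop:cap} applies by \eqref{eq:upper}.

Otherwise, take $\theta_i\to0$ with $g(\theta_i)\theta_i^{-r/d}\to\infty$, and let $2^{-k_i}\le g(\theta_i)<2^{1-k_i}$. Then $m(2^{-k_i})\le\theta_i=o(2^{-k_id/r})$. By \eqref{eq:lower}, after passing to a subsequence, the $k_i$ are distinct and $\inf_vq_v(2^{-k_i})\ge2^i$. Apply Theorem~\ref{th:main}(1) with $\eta_{k_i}=2^{-i}$ and $\eta_k=0$ for all other $k$.
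\end{proof}

In the second point, a small fraction of the mass is merged at no extra length. The resulting displacement is undone in many short steps.

\begin{proof}[Proof of Theorem~\ref{th:endpoint}, point 2]
\emph{Step 1: the volumes.} Let $\Phi(z):=\sum_j(|z_j|-1)_+^p$. For $v\in\partial B$ we have $W=\nabla\Phi(v)^\perp$. Since $\Phi$ is convex, locally Lipschitz and zero at the origin,
\begin{equation}\label{eq:Phi}
\varphi(s)\le\Phi(v+s)-1\le C\varphi(s)\qquad\text{for small }s\in W .
\end{equation}
As $\nabla\Phi$ is H\"older continuous with exponent $p-1$, we get $\varphi(s)\le C|s|^p$. So $U(\eps)$ contains a ball of $W$ of radius $c\,\eps^{1/p}$.

Call $v$ a \emph{corner} if it is obtained from $v_0:=(1,\dots,1,2)$ by permuting the coordinates and changing signs. If $v$ is not a corner, then either some $|v_j|<1$, or two coordinates have modulus larger than $1$. In both cases $W$ contains a line on which $\varphi(s)\le C|s|^2$ near $0$. By Lemma~\ref{lem:geom}(2),
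\begin{equation}\label{eq:noncorner}
V_v(\eps)\ge c_v\,\eps^{\frac{d-1}p+\frac12}\qquad\text{for small $\eps$, if $v$ is not a corner.}
\end{equation}
At $v_0$ we have $W=\R^d\times\{0\}$ and $\Phi(v_0+s)-1=\sum_j(s_j)_+^p$ for small $s\in W$. By \eqref{eq:Phi}, $V_{v_0}(\eps)$ is comparable to $\eps^{d/p}$. Since $p<2$, we conclude that $\kappa=d/p$.

\emph{Step 2: reduction to a translation.} Assume that $g(\theta)\ge c\,\theta^{p/d}$ for small $\theta$, so that $m(\eps)\le C\eps^{d/p}$ for small $\eps$. By Proposition~\ref{prop:rigid}, we have to exclude a normalized rigid measure $\pi$.

By \eqref{eq:noncorner}, $q_v(\eps)\to\infty$ unless $v$ is a corner. Proposition~\ref{prop:weak} and Fatou's lemma show that $\pi$-almost every direction is a corner. Restricting $\pi$ and using the symmetries of $B$, we may assume that all directions equal $v=v_0$. All segments then cross the slab $\{\xi(x_0)+1\le\xi\le\xi(x_0)+2\}$. By Remark~\ref{rem:rigid}, there is a measure $\mu\ne0$ on $W=\R^d$ whose image under $x\mapsto(x,x+v)$ is rigid.

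Let $Q\subset W$ be a ball with center $\bar x$ and small radius $a$. Sending the mass of $Q$ through $[\bar x+v/3,\bar x+2v/3]$ lengthens each path by at most $Ca^p$. Rigidity gives $g(\mu(Q))\le Ca^p$, and hence $\mu(Q)\le Ca^d$. So $\mu$ is absolutely continuous. In particular, $\mu\ge\rho\,\leb^d\res Y$ for some $\rho>0$ and some set $Y$ of positive measure. We may assume that $0$ is a density point of $Y$.

\emph{Step 3: the competitor.} Let $e:=(1,\dots,1)\in\R^d$ and fix an integer $L\ge1$. For $x\in[0,a]^d$, put $x^i:=x+\frac iLae$ for $0\le i\le L$. If $a$ is small, depending on $L$, then the set
\[
A:=\{x\in[0,a]^d:x^i\in Y\text{ for all }i\}
\]
has measure at least $a^d/2$. Let $\nu:=\frac\rho{L+1}\leb^d\res A$, whose mass is $\theta\ge\rho a^d/(4L)$. Let $\mu'$ be the sum of the images of $\nu$ under the maps $x\mapsto x^i$. Then $\mu'\le\mu$, so the translation of $\mu'$ by $v$ is rigid as well.

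We build a competitor by integrating the following paths with respect to $\nu$. For $i<L$, join $x^i$ to $x^{i+1}+v$ by a segment. By \eqref{eq:Phi}, its length is at most $1+d(a/L)^p$. Join $x^L$ to $x^0+v$ by the path
\[
x+ae\ \longrightarrow\ ae+\tfrac13v\ \longrightarrow\ ae+\tfrac23v\ \longrightarrow\ x+v .
\]
The vectors $-x$ and $x-ae$ are small and have non-positive coordinates. Hence $\varphi(-3x)=\varphi(3(x-ae))=0$, and this path has length exactly $1$. Its middle segment does not depend on $x$, so it is shared by the mass $\theta$.

The resulting current $T$ transports $\mu'$ to its translate, and
\[
\E(T)-\mu'(W)\le\theta\Big(d\,a^pL^{1-p}-\frac{g(\theta)}3\Big)\le\theta\,a^p\big(d\,L^{1-p}-c\,L^{-p/d}\big),
\]
with $c$ independent of $L$ and $a$. The assumption $p>d/(d-1)$ means that $p-1>p/d$. The right-hand side is therefore negative for large $L$, which contradicts rigidity.
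\end{proof}

\end{document}
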